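# ON THE LIMIT DISTRIBUTION OF SQUARE DEVIATION OF DENSITY ESTIMATORS SELECTED BY CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution of the integral square deviation of density estimators whose integer smoothing parameter is selected by least squares cross-validation, either leave-one-out or bias-corrected $V$-fold. Consider estimators built on a regular grid of cells, and a smooth density on the unit cube with nondegenerate bias. In dimensions $p\le3$ the deviation is asymptotically normal, but its centre moves by an explicit multiple of $\sqrt{\log n}$ standard deviations. For $p\ge4$ there is no such growing shift. For histograms ($p\le3$) and frequency polygons the shift is positive and increases with $V$, so two-fold cross-validation beats leave-one-out with probability tending to one. For the cosine projective estimator with regularly decreasing coefficients we obtain a limit law of Chernoff type and the second term of the risk. Five folds are then optimal for smooth densities that vanish, with nonzero slope, at both end points.

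2020 *Mathematics Subject Classification.* 62G07, 62G20, 60F05, 60G70.

*Key words and phrases.* Square deviation, cross-validation, histogram, frequency polygon, projective estimator, chi-square test.

**1.** Let $X,X_1,\dots,X_n$ be independent random vectors with a common bounded density $f$ vanishing outside $Q=[0,1]^p$. Consider the estimators

$$g_\lambda(x)=\frac1n\sum_{i=1}^n\delta_\lambda(x,X_i),\qquad \lambda\in\Lambda_n=\{1,2,\dots,[n^{1/p}]\},$$

and, with $\|\cdot\|$ the norm of $L_2$, put

$$T(\lambda)=\|g_\lambda-f\|^2,\qquad M(\lambda)=ET(\lambda),\qquad m_n=\min_{\lambda\in\Lambda_n}M(\lambda).$$

For nonrandom $\lambda$, the asymptotic normality of the square deviation goes back to Bickel and Rosenblatt [2], and its proof by martingales to Hall [3] and Nadaraya [4]. Absava and Nadaraya [1] obtained it from one theorem for the class of estimators of Marron and Härdle [5]. They derived goodness-of-fit tests and recovered Tumanyan's theorem [6] on the $\chi^2$ statistic. In their theory, kernel estimators, projective estimators and histograms behave alike.

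In practice $\lambda$ is computed from the sample. A standard method is the cross-validation of Rudemo [7] and Bowman [8], or its $V$-fold version with Burman's bias correction [9]. Write $\hat\lambda_V$ for the selected value, with $V=\infty$ standing for leave-one-out. The deviation actually incurred is then $T(\hat\lambda_V)$.

Under general conditions $T(\hat\lambda_V)/\min_\lambda T(\lambda)\to1$; see Stone [10], Celisse [11], and Arlot and Lerasle [12]. This does not determine a limit distribution, and it does not distinguish between values of $V$. The closest finer results known to us are the following.

- For smooth kernel estimators, Hall and Marron [13] found the limit law of the leave-one-out bandwidth and showed that its use changes the deviation by only $O_P(1/n)$. Their method needs differentiability in the parameter.
- Arlot and Lerasle [12] computed the variance of the increments of the $V$-fold criterion, in which $V$ enters through $1+4/(V-1)$. They argued heuristically that the selected estimator improves with $V$. They describe a direct comparison of the losses, valid with large probability, as the ideal result.
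- For cosine series, Maillard [14] approximated the hold-out and incomplete $V$-fold criteria locally by a convex function plus a time-changed Brownian motion. He left the second-order analysis of the selected estimator for future work.

The purpose of this paper is to find the limit distribution of $T(\hat\lambda_V)$ for a wide class of estimators built on cells, and for the cosine projective estimator. Here is the simplest case. Let $g_\lambda$ be the histogram with $\lambda$ equal cells on $[0,1]$, let $f\in C^2[0,1]$ be nonconstant, and put

$$\lambda_0=\Big(\frac n6\int f'^2\Big)^{1/3},\qquad \tau^2=\frac23\int f^2,\qquad \tau_V^2=\tau^2\Big(1+\frac4{V-1}\Big)+\frac{2\int ff'^2}{\int f'^2}.$$

Then

$$\frac n{\sqrt{\lambda_0}}\big(T(\hat\lambda_V)-m_n\big)-\frac{\tau^2}{\tau_V}\sqrt{\frac{\log n}2}\ \xrightarrow{d}\ N\Big(0,\ 3\tau^2-\frac{\tau^4}{\tau_V^2}\Big).$$

So the limit theorem for nonrandom $\lambda$ fails after selection. Moreover, the loss *increases* with $V$, contrary to what the comparison of variances suggests.

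The reason is that grids with $\lambda$ and $\lambda+k$ cells run out of phase. Part of the criterion therefore behaves like a weakly dependent stationary sequence in $\lambda$, and minimization picks one of its extreme values. That part is negatively correlated with the loss, and the extra noise caused by a small $V$ weakens the correlation.

Section 2 contains a moderate deviation theorem. The basic result is Theorem 3.1. It is applied to histograms and the $\chi^2$ test in Section 4, and to frequency polygons in Section 5. Section 6 treats the projective estimator, for which the answer is different.

**2.** Fix $V\ge2$, let $n$ run through the multiples of $V$, and divide $\{1,\dots,n\}$ into $V$ nonrandom blocks of equal size. For $V=\infty$ we take $n$ blocks of one element and read $1/(V-1)$ as $0$. Let $\mathcal P$ be the set of ordered pairs of indices from different blocks. We define $\hat\lambda=\hat\lambda_V$ as the smallest minimizer over $\Lambda_n$ of

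$$\mathrm{CV}(\lambda)=\|g_\lambda\|^2-\frac2{|\mathcal P|}\sum_{(i,j)\in\mathcal P}\delta_\lambda(X_i,X_j).$$

Since $g_\lambda$ is the average of the estimators computed with one block omitted, this is exactly the bias-corrected criterion of [9], [12].

**Notation.** For $i\ne j$ define $\omega_{ij}$ by $1+\omega_{ij}=n(n-1)|\mathcal P|^{-1}I\{(i,j)\in\mathcal P\}$. Then $\omega_{ij}=\omega_{ji}$, $|\omega_{ij}|\le1$, and

$$\sum_{j:\,j\ne i}\omega_{ij}=0,\qquad \frac1{n^2}\sum_{i\ne j}\omega_{ij}^2=\frac1{V-1}+O\Big(\frac1n\Big).\tag{2.1}$$

For a function $\phi$ on $Q$ and a kernel $h$ on $Q\times Q$ put

$$\pi h(x,y)=h(x,y)-Eh(x,X)-Eh(X,y)+Eh(X_1,X_2),$$

$$\ell(\phi)=\frac1n\sum_i\big(\phi(X_i)-E\phi(X)\big),\qquad v^2(h)=\sup_x\int_Q\big(h^2(x,y)+h^2(y,x)\big)dy,$$

$$U(h)=\frac1{n^2}\sum_{i\ne j}\pi h(X_i,X_j),\qquad U^\omega(h)=\frac1{n^2}\sum_{i\ne j}\omega_{ij}\,\pi h(X_i,X_j).$$

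Let $\|h\|_{\rm op}$ be the norm of the integral operator in $L_2(Q)$. The operation $\pi$ increases $\|h\|_\infty$, $v(h)$ and $\|h\|_{\rm op}$ by at most a constant factor. Further, let

$$b_\lambda=Eg_\lambda-f,\qquad b_\lambda^*(y)=\int\delta_\lambda(x,y)b_\lambda(x)\,dx,$$

$$h_\lambda(y,y')=\int\delta_\lambda(x,y)\delta_\lambda(x,y')\,dx,\qquad d_\lambda(y)=\pi h_\lambda(y,y).$$

The function $T^*(\lambda)=\mathrm{CV}(\lambda)+\|f\|^2+2\ell(f)$ has the same minimizers as CV. Expanding the square and using the first relation in (2.1), we obtain

$$T(\lambda)=M(\lambda)+U(h_\lambda)+2\ell(b_\lambda^*)+n^{-1}\ell(d_\lambda),\tag{2.2}$$

$$T^*(\lambda)=T(\lambda)-2\ell(b_\lambda)-\frac{2n}{n-1}\big(U(\delta_\lambda)+U^\omega(\delta_\lambda)\big).\tag{2.3}$$

The letters $c,C$ denote positive constants. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. We write $\xi\prec r$ if $(E|\xi|^q)^{1/q}\le C_qr$ for every $q$, uniformly in the indices involved. In that case, for each $\eta>0$, the bound $|\xi|\le n^\eta r$ holds outside a negligible event simultaneously for polynomially many indices.

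**Lemma 2.1.** *For nonrandom weights $e_i$, $e_{ij}$ of modulus at most one,*

$$\sum_ie_i\big(\phi(X_i)-E\phi(X)\big)\prec\sqrt n\,\|\phi\|+\|\phi\|_\infty,\qquad \sum_{i\ne j}e_{ij}\,\pi h(X_i,X_j)\prec n\,v(h)+\sqrt n\,\|h\|_\infty .$$

*Proof.* The first bound follows from Bernstein's inequality. In the second sum, group the terms by the larger index $j$. This gives martingale differences, each of which is $\prec\sqrt n\,v(h)+\|h\|_\infty$ by the first bound applied conditionally on $X_j$. The inequalities of Burkholder and Minkowski finish the proof. □

We shall need the normal approximation with small relative error at distance $\sqrt{\log n}$ from the mean. To get it we combine the martingale of [1], [3], [4] with Cramér's change of measure (for martingales, cf. [15]).

**Theorem 2.1.** *Fix $m$, $A$ and $\varepsilon>0$, and let $n^\varepsilon\le N\le n^{1-\varepsilon}$. Let $Y$ be a vector with covariance matrix $\Sigma$ and components*

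$$Y_l=\frac n{\sqrt N}\big(U(h_l)+U^\omega(h_l')\big)+\sqrt n\,\ell(\phi_l),\qquad l=1,\dots,m.$$

*Suppose that the kernels are symmetric and that all the kernels and functions satisfy*

$$\|h\|_\infty+v^2(h)+\|\phi\|_\infty^2\le CN,\qquad \|h\|_{\rm op}+\|\phi\|\le C.\tag{2.4}$$

*Then, uniformly over such vectors:*

a) $Ee^{it\cdot Y}=e^{-t\cdot\Sigma t/2}+o(1)$ *for each fixed $t$;*

b) $P(\theta\cdot Y\ge y)\le2\exp(\frac12\theta\cdot\Sigma\theta-y)+O(n^{-A})$ *for $|\theta|\le\log^An$ and all $y$;*

c) *if $\Sigma=I+O(n^{-\varepsilon})$, then $P(Y\in\Pi)$ is $1+o(1)$ times the standard normal probability of $\Pi$, uniformly over boxes $\Pi\subset[-A\sqrt{\log n},A\sqrt{\log n}]^m$ with sides at least $1/\log n$.*

*Proof.* Write $Y=\sum_jD_j$, where $D_j$ has components

$$\frac2{n\sqrt N}\sum_{i<j}(\pi h_l+\omega_{ij}\pi h_l')(X_i,X_j)+\frac{\phi_l(X_j)-E\phi_l(X)}{\sqrt n}.\tag{2.5}$$

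These are martingale differences with respect to $\mathcal F_j=\sigma(X_1,\dots,X_j)$. Their covariance matrices $\Sigma_j$ are $O(1/n)$ and add up to $\Sigma$.

Each entry of $n\{E(D_jD_j^\top|\mathcal F_{j-1})-\Sigma_j\}$ is a sum of boundedly many expressions

$$\frac1{nN}\sum_{i\ne i'}e_{ii'}k(X_i,X_{i'}),\qquad \frac1{nN}\sum_ie_i\big(k(X_i,X_i)-Ek(X,X)\big),\qquad \frac1{\sqrt{nN}}\sum_ie_i\psi(X_i).$$

Here the weights are bounded, and for some of the given kernels $h,h'$ and functions $\phi$,

$$k(x,x')=E\,\pi h(x,X)\pi h'(x',X),\qquad \psi(x)=E\,\pi h(x,X)\phi(X).$$

We have $k=\pi k$ and $E\psi(X)=0$. The Cauchy–Schwarz inequality gives $\|k\|_\infty+\|\psi\|^2_\infty\le CN$. The bound on the operator norms gives $v^2(k)\le CN$ and $\|\psi\|\le C$. By Lemma 2.1,

$$n\,\big|E(D_jD_j^\top|\mathcal F_{j-1})-\Sigma_j\big|\prec N^{-1/2}.\tag{2.6}$$

The first term of (2.5) is $\prec n^{-1/2}$, and $E|\phi_l(X)|^3\le C\sqrt N$. Therefore $D_j\prec(N/n)^{1/2}$ and

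$$n\,E(|D_j|^3|\mathcal F_{j-1})\prec(N/n)^{1/2}.\tag{2.7}$$

Put $\eta=\varepsilon/7$. Let $\Omega_j\in\mathcal F_{j-1}$ be the event that the left sides of (2.6) and (2.7) do not exceed $n^{-3\eta}$. On $\Omega_j$ set $D_j'=D_jI\{|D_j|\le n^{-\eta}\}$. Outside $\Omega_j$ let $D'_j$ be a fresh independent $N(0,\Sigma_j)$ vector. Then $Y'=\sum D_j'$ equals $Y$ outside a negligible event.

On $\Omega_j$ the truncation changes the first two conditional moments by at most $n^{-1-\eta}$. Let $z=\theta+it$ with $|z|\le\log^{A'}n$, where $A'$ is any fixed number. By Taylor's formula, the conditional expectation of $e^{z\cdot D_j'}$ given the past differs from $e^{z\cdot\Sigma_jz/2}$ by at most $n^{-1-\eta/2}$ for large $n$. Thus $\Psi_j(z)=E\exp(z\cdot\sum_{i\le j}D_i')$ satisfies

$$\big|\Psi_j(z)-e^{z\cdot\Sigma_jz/2}\Psi_{j-1}(z)\big|\le n^{-1-\eta/2}\Psi_{j-1}(\theta).$$

For $z=\theta$ this gives $\Psi_j(\theta)\le2\exp(\frac12\sum_{i\le j}\theta\cdot\Sigma_i\theta)$, and b) follows from Markov's inequality. Since $|e^{z\cdot\Sigma_jz/2}|\le e^{\theta\cdot\Sigma_j\theta/2}$, iteration also gives

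$$\big|\Psi_n(z)-e^{z\cdot\Sigma z/2}\big|\le2n^{-\eta/2}e^{\theta\cdot\Sigma\theta/2},\tag{2.8}$$

which proves a).

In c) we may subdivide $\Pi$ and assume that its sides lie between $1/\log n$ and $2/\log n$. Take $\theta\in\Pi$ and let $dP_\theta=e^{\theta\cdot Y'}dP/\Psi_n(\theta)$. On $\Pi$ we have $\theta\cdot y=|\theta|^2+o(1)$, so

$$P(Y'\in\Pi)=(1+o(1))\,e^{-|\theta|^2/2}P_\theta(Y'\in\Pi).$$

By (2.8), the characteristic function of $Y'-\theta$ under $P_\theta$ is $e^{-|t|^2/2}+O(n^{-c})$ for $|t|\le S=\log^{m+3}n$. Let $\vartheta$ be an independent vector with finite variance whose characteristic function is supported in the unit ball. By Fourier inversion, the density of $Y'-\theta+\vartheta/S$ converges uniformly to the standard normal density. Also $P(|\vartheta|/S>\log^{-2}n)=o(\log^{-m}n)$.

Enlarging and shrinking $\Pi$ by $\log^{-2}n$, we find $P_\theta(Y'\in\Pi)=(1+o(1))(2\pi)^{-m/2}\operatorname{vol}\Pi$. This proves c) for $Y'$. It holds for $Y$ as well, because the normal probability of $\Pi$ is at least $n^{-C}$. □

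**3. Cell estimators.** Let $\delta_\lambda(x,y)=\lambda^pK(\lambda x,\lambda y)$, where

$$K(u,v)=\sum_{k\in\mathbb Z^p}\sum_{j=1}^{j_1}F_j(u-k)G_j(v-k)$$

and $F_j,G_j$ are bounded, compactly supported functions of bounded variation. Histograms, frequency polygons, averaged shifted histograms with a fixed number of shifts, and projections on piecewise polynomials all have this form.

Put $j_0=[p/2]+1$. Our assumptions are as follows.

1°. For some integer $\nu\ge1$, we have $\int K(u,v)P(v)\,dv=P(u)$ for all polynomials $P$ of degree less than $\nu$.

2°. $f\in C^{\nu+j_0}(Q)$. In addition, either $K(u,v)=0$ unless $u$ and $v$ lie in the same cell of the integer lattice, or the support of $f$ lies in the interior of $Q$.

3°. $\|b_\lambda\|>0$ for every $\lambda$, and $B=\int_Q\int_Q\beta^2(x,u)\,du\,dx>0$, where

$$\beta(x,u)=\sum_{|\alpha|=\nu}D^\alpha f(x)\,\mu_\alpha(u),\qquad \mu_\alpha(u)=\frac1{\alpha!}\int K(u,v)(v-u)^\alpha dv .$$

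**Notation.** Put $K^*(u,v)=K(v,u)$ and

$$H(v,v')=\int K(u,v)K(u,v')\,du,\qquad \beta^*(x,v)=\int K(u,v)\beta(x,u)\,du,\qquad R=\int_QH(v,v)\,dv,$$

$$\kappa^2=\frac{pR}{2\nu B},\qquad \lambda_0=\Big(\frac n{\kappa^2}\Big)^{1/(2\nu+p)},\qquad \sigma_n=\frac{\lambda_0^{p/2}}n,$$

$$w_n=\frac{\lambda_0^{1-p/4}}{\sqrt{pR(2\nu+p)}},\qquad t_\lambda=\frac{\lambda-\lambda_0}{w_n}.$$

A kernel $A(u,v)$ is called *periodic* if it is bounded, has locally bounded variation in $\mathbb R^{2p}$, vanishes for large $|u-v|$, and satisfies $A(u+k,v+k)=A(u,v)$ for $k\in\mathbb Z^p$. The kernels $K$, $K^*$ and $H$ are periodic. We write $(A_1,A_2)=\int_Q\int_{\mathbb R^p}A_1A_2\,dv\,du$.

A *symbol* is a triple $a=(A,A',\phi)$. Here $A(x;u,v)$ and $A'(x;u,v)$ are finite sums of symmetric periodic kernels multiplied by Lipschitz functions of $x\in Q$. Likewise, $\phi(x,u)$ is a finite sum of bounded $\mathbb Z^p$-periodic functions of $u$, of locally bounded variation, multiplied by Lipschitz functions of $x$. Set

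$$A_\lambda(x,y)=\lambda^pA\big(\tfrac{x+y}2;\lambda x,\lambda y\big),\qquad \phi_\lambda(x)=\phi(x,\lambda x),$$

$$Z_\lambda(a)=n\lambda^{-p/2}\big(U(A_\lambda)+U^\omega(A'_\lambda)\big)+\sqrt n\,\ell(\phi_\lambda).$$

For $\lambda\asymp\lambda_0$ these variables satisfy (2.4) with $N=\lambda_0^p$, the operator norms being bounded by Schur's test.

Let $\Theta$ be uniform on $Q$ and independent of $X$. Define the nonnegative bilinear form

$$\langle a_1,a_2\rangle=2\int_Qf^2(x)\Big\{(A_1,A_2)+\frac{(A_1',A_2')}{V-1}\Big\}dx+\operatorname{cov}\big(\phi_1(X,\Theta),\phi_2(X,\Theta)\big),$$

and write $|a|^2=\langle a,a\rangle$.

Let $\bar a$ be obtained from $a$ by replacing $u,v$ with $u+t,v+t$ and averaging over $t\in Q$. Put $a^\circ=a-\bar a$; the same notation is used for single kernels. Let $a^{[k]}$ be obtained by replacing $u,v$ with $u+kx,v+kx$. The maps $a\mapsto a^{[k]}$, considered on bounded measurable triples, form a group and preserve the form. Also $\bar a^{[k]}=\bar a$, and $\bar a_1$ is orthogonal to $(a_2^\circ)^{[k]}$.

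The symbols of the deviation and of the criterion are

$$a_T=(H,\ 0,\ 2\kappa\beta^*),\qquad a_C=\big(H-K-K^*,\ -K-K^*,\ 2\kappa(\beta^*-\beta)\big).$$

We put

$$\tau_V=|a_C^\circ|,\qquad \Gamma=-\langle a_T^\circ,a_C^\circ\rangle .$$

Neither $\Gamma$ nor $|a_T|$ depends on $V$.

**Lemma 3.1.** *$\tau_V$ is positive and strictly decreasing in $V\in\{2,3,\dots,\infty\}$.*

*Proof.* It suffices to show that $A^\circ\ne0$ for $A=H-K-K^*$ and for $A=K+K^*$. By 1°, the integral $\int_Q\int A\,dv\,du$ equals $-1$ and $2$ respectively. If $A=\bar A$ almost everywhere, then $A$ acts as convolution with a nonzero function of compact support. Taking Fourier transforms shows that it is injective on $L_2(Q)$. But by the form of $K$, its restriction to $L_2(Q)$ has finite rank. □

**Lemma 3.2.** *Let $0\le k\le\lambda$ and $\lambda^p\le n$. Then*

$$EZ_\lambda(a_1)Z_{\lambda+k}(a_2)=\langle a_1,a_2^{[k]}\rangle+O\big((1+k)/\lambda\big),\tag{3.1}$$

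$$\langle a_1,(a_2^\circ)^{[k]}\rangle=O(1/k)\qquad(k\ge1),\tag{3.2}$$

$$Z_{\lambda+k}(\bar a)-Z_\lambda(\bar a)\prec(k/\lambda)^{1/2}+(\lambda^p/n)^{1/2}.\tag{3.3}$$

*Proof.* By (2.1), statistics of the three types $U$, $U^\omega$, $\ell$ are mutually uncorrelated. The integrals of $|A_\lambda|$ in one variable are bounded. Hence, with $\lambda'=\lambda+k$, the terms of type $U$ contribute

$$2(\lambda\lambda')^{-p/2}\iint A_{1\lambda}(x,y)A_{2\lambda'}(x,y)f(x)f(y)\,dx\,dy+O(\lambda^{-p})$$

to the covariance.

On the cell with corner $x_l=l/\lambda$, $l\in\{0,\dots,\lambda-1\}^p$, substitute $x=x_l+u/\lambda$ and $y=x_l+v/\lambda$. By periodicity, the last two arguments of $A_2$ become $kx_l+u\lambda'/\lambda$ and $kx_l+v\lambda'/\lambda$. Replacing $\lambda'/\lambda$ by $1$ costs $O(k/\lambda)$, because $A_2$ has locally bounded variation. Replacing $x$ and $y$ by $x_l$ in the Lipschitz factors costs $O(1/\lambda)$, and so do the $O(\lambda^{p-1})$ cells near the boundary. There remains $2\lambda^{-p}\sum_lf^2(x_l)\Phi(x_l,kx_l)$, where

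$$\Phi(x,t)=\int_Q\int A_1(x;u,v)A_2(x;u+t,v+t)\,dv\,du .$$

The function $\Phi$ is Lipschitz in $(x,t)$ and periodic in $t$. So the sum equals $2\int f^2(x)\Phi(x,kx)\,dx+O((1+k)/\lambda)$. If $\bar A_2=0$, then $\int_Q\Phi(x,t)\,dt=0$, and dividing $Q$ into $k^p$ equal cubes shows that the last integral is $O(1/k)$.

The terms of type $U^\omega$ differ only by the factor in (2.1). The linear terms are handled by the same substitution in the single variable $x$, together with $E\phi_\lambda(X)=E\phi(X,\Theta)+O(1/\lambda)$. This proves (3.1) and (3.2).

In (3.3) the linear terms cancel. An averaged periodic kernel is a bounded, compactly supported function of $v-u$ of bounded variation. Therefore $h=\lambda'^{-p/2}\bar A_{\lambda'}-\lambda^{-p/2}\bar A_\lambda$ satisfies $v^2(h)\le Ck/\lambda$ and $\|h\|_\infty\le C\lambda^{p/2}$, and Lemma 2.1 applies. □

**Lemma 3.3.** *Let 1°–3° hold and $p\le3$. For sufficiently small $\eta>0$ put $J=\{\lambda:|t_\lambda|\le n^\eta\}$. Outside a negligible event we have $\hat\lambda\in J$ and, uniformly on $J$,*

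$$\begin{aligned}(T(\lambda)-m_n)/\sigma_n&=\tfrac12t_\lambda^2+Z_\lambda(a_T)+O(n^{-\eta}),\\ (T^*(\lambda)-m_n)/\sigma_n&=\tfrac12t_\lambda^2+Z_\lambda(a_C)+O(n^{-\eta}).\end{aligned}\tag{3.4}$$

*In the same sense, $Z_\lambda(\bar a)=Z_{[\lambda_0]}(\bar a)+O(n^{-\eta})$ for each fixed symbol $a$.*

*Proof.* The argument up to (3.7) is valid for every $p$. If $F\in C^j(Q)$ and $\mu$ is bounded and periodic, then

$$\int_QF(x)\mu(\lambda x)\,dx=\int_QF\int_Q\mu+\sum_{1\le i<j}c_i\lambda^{-i}+O(\lambda^{-j}).$$

Indeed, Taylor's formula on each cell expresses the left side through Riemann sums of the derivatives of $F$. The case $\mu=1$ then gives the expansions of these sums by induction on $j$.

By 1° and 2°, for large $\lambda$ the bias vanishes outside $Q$, while on $Q$

$$b_\lambda(x)=\sum_{\nu\le|\alpha|<\nu+j_0}\lambda^{-|\alpha|}D^\alpha f(x)\mu_\alpha(\lambda x)+O(\lambda^{-\nu-j_0}).\tag{3.5}$$

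Apply the preceding expansion to

$$M(\lambda)=\|b_\lambda\|^2+\frac{\lambda^p}n\int f(x)H(\lambda x,\lambda x)\,dx-\frac1n\|f+b_\lambda\|^2 .$$

Since $j_0\le p$, we obtain

$$M=M_0+M_1+O(\lambda^{-j_0}M_0),\qquad M_0(\lambda)=B\lambda^{-2\nu}+R\lambda^p/n,$$

where $M_1$ is a smooth function with $|M_1|+\lambda|M_1'|\le CM_0/\lambda$. Together with 3°, this shows that $M\asymp M_0$ on $\Lambda_n$.

The function $M_0$ has its only minimum at $\lambda_0$, with $M_0(\lambda_0)\asymp\lambda_0^{p/2}\sigma_n$ and $M_0''(\lambda_0)=\sigma_n/w_n^2$. Since $j_0\ge(p+1)/2$, for $\lambda\asymp\lambda_0$ we get

$$\frac{M(\lambda)-(M_0+M_1)(\lambda_0)}{\sigma_n}=\frac12t_\lambda^2\,\varrho\Big(\frac\lambda{\lambda_0}\Big)+O\Big(\frac{|t_\lambda|}{w_n}+\lambda_0^{-1/2}\Big),\tag{3.6}$$

where $\varrho$ is a fixed smooth positive function with $\varrho(1)=1$.

Next, (2.2), (2.3) and Lemma 2.1 give, on all of $\Lambda_n$,

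$$|T-M|+|T^*-M|\prec\frac{\lambda^{p/2}}n+\frac{\lambda^{-\nu}}{\sqrt n}\le C\lambda_0^{-p/2}M(\lambda).$$

Compare $\hat\lambda$ with a minimizer of $M$. Outside a negligible event this yields

$$M(\hat\lambda)-m_n\le Cn^\eta\sigma_n,\qquad\text{and hence}\qquad\hat\lambda\asymp\lambda_0 .\tag{3.7}$$

Now let $p\le3$, so that $w_n$ and $\lambda_0/w_n$ both grow as powers of $n$. By (3.6) and (3.7), $t_{\hat\lambda}^2\le Cn^\eta$, and $(M(\lambda)-m_n)/\sigma_n=\frac12t_\lambda^2+O(n^{3\eta-c})$ on $J$, with $c$ independent of $\eta$.

On $J$ we also have $\lambda/\lambda_0=1+O(n^{\eta-c})$. By (3.5), uniformly on $Q$,

$$\lambda_0^\nu b_\lambda=\beta_\lambda+O(n^{\eta-c}),\qquad \lambda_0^\nu b_\lambda^*=\beta_\lambda^*+O(n^{\eta-c}).$$

Finally, $h_\lambda=H_\lambda$, $\ \lambda_0^{-\nu}/\sigma_n=\kappa\sqrt n$, and $(n\sigma_n)^{-1}\ell(d_\lambda)\prec(\lambda_0^p/n)^{1/2}$. Substitute these relations in (2.2) and (2.3). By Lemma 2.1 the remainders in (3.4) are $\prec n^{3\eta-c}$, and by (3.3) so is $Z_\lambda(\bar a)-Z_{[\lambda_0]}(\bar a)$. It remains to take $\eta\le c/5$. □

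**Theorem 3.1.** *Let 1°–3° hold, let $1\le p\le3$, and let $V\in\{2,3,\dots,\infty\}$. Put*

$$L_n=\sqrt{\frac{4-p}{2(2\nu+p)}\log n}.$$

a) *For every symbol $a$, with $\gamma=-\langle a^\circ,a_C^\circ\rangle/\tau_V$,*

$$\Big(\sqrt{\frac{L_n}{\tau_V}}\ \frac{\hat\lambda_V-\lambda_0}{w_n},\ \ Z_{\hat\lambda_V}(a)-\gamma L_n\Big)\xrightarrow{d}N(0,1)\otimes N(0,|a|^2-\gamma^2).$$

b) *The square deviation satisfies*

$$\frac{T(\hat\lambda_V)-m_n}{\sigma_n}-\frac\Gamma{\tau_V}L_n\xrightarrow{d}N\Big(0,\ |a_T|^2-\frac{\Gamma^2}{\tau_V^2}\Big).$$

c) *The risk satisfies $ET(\hat\lambda_V)=m_n+(\Gamma/\tau_V+o(1))\,\sigma_nL_n$.*

*Proof.* Put $e=-a_C^\circ/\tau_V$ and write $a=\bar a+\gamma e+a_1$. The three terms are mutually orthogonal, $|e|=1$, and $\bar a_1=0$. Let

$$G=Z_{[\lambda_0]}(\bar a),\qquad \xi_\lambda=Z_\lambda(e),\qquad z_\lambda=Z_\lambda(a_1).$$

If $|a_1|=0$, then (3.1) and Theorem 2.1 b) with $\theta=\pm\log^2n$ give $\max_J|z_\lambda|\to0$ in probability. If $|\bar a|=0$, then $G\to0$ in probability. In these cases the corresponding coordinate is simply omitted below.

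Define $u=u_n>0$ by $w_n\tau_V^{1/2}u^{-3/2}e^{-u^2/2}=1$. Since $2\log w_n=L_n^2+O(1)$, we have $u=L_n+o(1)$. Put

$$x_\lambda=t_\lambda\sqrt{u/\tau_V},\qquad y_\lambda=u(\xi_\lambda-u)-\tfrac12x_\lambda^2 .$$

The points $x_\lambda$ form a lattice with step $\Delta_n=u^{-1}e^{-u^2/2}$, and

$$\tfrac12t_\lambda^2-\tau_V\xi_\lambda=-\frac{\tau_V}u(y_\lambda+u^2).$$

Hence, by Lemma 3.3, outside a negligible event

$$y_{\hat\lambda}\ge\max_Jy_\lambda-o(1).\tag{3.8}$$

We show that the points $P_\lambda=(x_\lambda,y_\lambda,z_\lambda)$, $\lambda\in J$, converge to a Poisson process independent of the limit of $G$. The argument is modelled on the theory of extremes of Gaussian sequences under Berman's condition [16]. Let

$$\mathsf m=N(0,1)\otimes e^{-y}dy\otimes N(0,|a_1|^2).$$

We claim that, for a bounded interval $I$ and bounded boxes $\Pi_1,\dots,\Pi_m$, all with nonempty interior,

$$\sum_{\lambda_1,\dots,\lambda_m\ \rm distinct}P\big(G\in I;\ P_{\lambda_i}\in\Pi_i,\ i\le m\big)\to N(0,|\bar a|^2)(I)\prod_{i=1}^m\mathsf m(\Pi_i).\tag{3.9}$$

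Fix a small $\delta>0$. Call a tuple *separated* if $|\lambda_i-\lambda_j|>n^\delta$ for all $i\ne j$. For such a tuple, (3.1) and (3.2) show that the variables $G/|\bar a|$, $\xi_{\lambda_i}$, $z_{\lambda_i}/|a_1|$ have covariance matrix within $O(n^{-c})$ of the identity. The event in (3.9) confines each $\xi_{\lambda_i}$ to an interval near $u$ of length $\asymp1/u$. By Theorem 2.1 c), its probability is asymptotically the same as for independent normal variables.

If $\xi$ is standard normal, then $u(\xi-u)-x^2/2$ has density

$$(1+o(1))\,\Delta_n(2\pi)^{-1/2}e^{-x^2/2}e^{-y}$$

for bounded $x,y$. Separated tuples make up a proportion $1-O(n^\delta\Delta_n)$ of those under consideration. Their contribution is therefore a Riemann sum converging to the right side of (3.9).

For the other tuples put $\rho=\max\{0,\sup_{k\ge1}\langle e,e^{[k]}\rangle\}$. We have $\rho<1$. Indeed, $\langle e,e^{[k]}\rangle\to0$ by (3.2). If $\langle e,e^{[k]}\rangle=1$ for some $k\ge1$, then $|e^{[jk]}-e|=0$ for all $j$, which contradicts (3.2).

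Order a tuple that is not separated and cut it at the gaps exceeding $n^\delta$. This gives $r<m$ clusters, and there are $O(\Delta_n^{-r}n^{m\delta})$ tuples with $r$ clusters. Choose two indices from one cluster and give each the weight $u/(1+\rho)$. Choose one index from every other cluster and give it the weight $u$. Put $\rho'=(1-\rho)/(1+\rho)>0$.

On the event in (3.9), the weighted sum of the chosen $\xi_\lambda$ is at least $u^2(r+\rho')-C$. By (3.1) and (3.2), its variance is at most $u^2(r+\rho')+o(1)$. By Theorem 2.1 b), the event has probability at most $Ce^{-u^2(r+\rho')/2}$. The total contribution of these tuples is thus $O(u^mn^{m\delta}e^{-\rho'u^2/2})$. Since $u^2\asymp\log n$, this tends to zero when $\delta=\delta(m)$ is small. So (3.9) is proved.

By the method of factorial moments, conditionally on $G\in I$ the points $P_\lambda$ converge on bounded sets to the Poisson process with intensity $\mathsf m$. We must also check that the highest points do not escape to infinity.

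Apply Theorem 2.1 c) to $\xi_\lambda$ below the level $3\sqrt{\log n}$, and b) above the level $3\sqrt{\log n}-1$. For $y$ bounded below, this gives

$$P(y_\lambda>y)\le C\Delta_ne^{-y-x_\lambda^2/2}+n^{-2},\qquad\lambda\in J.$$

Hence, for fixed $y$, the expected number of points with $y_\lambda>y$ and $\max(|x_\lambda|,y_\lambda)>b$ is small when $b$ and $n$ are large. For $(x_\lambda,y_\lambda)$ in a bounded box, the same is true of the points with large $|z_\lambda|$. To see this, subtract (3.9) with $m=1$ from its version without the coordinate $z$, omitting $G$ in both.

The limiting process has a unique point with largest $y$, at a positive distance in $y$ from the next one. Its coordinates $(x,z)$ have the law $N(0,1)\otimes N(0,|a_1|^2)$. By (3.8), the variables $G$, $x_{\hat\lambda}$, $z_{\hat\lambda}$ therefore converge jointly to independent centred normal variables with variances $|\bar a|^2$, $1$, $|a_1|^2$. Also $y_{\hat\lambda}=O_P(1)$, so that $\xi_{\hat\lambda}=L_n+o_P(1)$. Thus

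$$Z_{\hat\lambda}(a)-\gamma L_n=G+z_{\hat\lambda}+o_P(1).$$

Since $|\bar a|^2+|a_1|^2=|a|^2-\gamma^2$, this proves a).

Statement b) follows from a) with $a=a_T$ and from (3.4), because $t_{\hat\lambda}^2=O_P(1/L_n)$.

For c), Theorem 2.1 b) gives $\max_J(|Z_\lambda(a_T)|+|Z_\lambda(a_C)|)\le CL_n$ with probability $1-O(n^{-3})$. By (3.4), with the same probability $t_{\hat\lambda}^2\le CL_n$ and $|T(\hat\lambda)-m_n|\le C\sigma_nL_n$. We always have $T(\hat\lambda)\le Cn$, so the exceptional event contributes $o(\sigma_n)$ to the expectation. Now c) follows from b) by bounded convergence. □

**Corollary 3.1.** *Let 1°–3° hold, $p\le3$ and $\Gamma>0$. Then for $2\le V<V'\le\infty$, as $n\to\infty$ through values admissible for both,*

$$P\big\{T([\lambda_0])<T(\hat\lambda_V)<T(\hat\lambda_{V'})\big\}\to1,$$

*and $m_n<ET(\hat\lambda_V)<ET(\hat\lambda_{V'})$ for all large $n$.*

Indeed, $T([\lambda_0])=m_n+O_P(\sigma_n)$ by (3.4), and $0<\Gamma/\tau_V<\Gamma/\tau_{V'}$ by Lemma 3.1. □

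The restriction on the dimension is necessary.

**Theorem 3.2.** *If 1°–3° hold and $p\ge4$, then $\hat\lambda_V-\lambda_0=O_P(1)$ and $T(\hat\lambda_V)-m_n=O_P(\sigma_n)$.*

*Proof.* Now $w_n\le C$. By (3.6), $M(\lambda)-m_n\ge c\sigma_n(\lambda-\lambda_0)^2$ whenever $\lambda\asymp\lambda_0$ and $|\lambda-\lambda_0|\ge C$. For $\lambda\asymp\lambda_0$ we also have $|T-M|+|T^*-M|\prec\sigma_n$. Comparison with a minimizer of $M$ and Chebyshev's inequality give $P(\hat\lambda=\lambda)\le C|\lambda-\lambda_0|^{-4}$ for these $\lambda$. With (3.7), this proves the first assertion.

Consequently $(T-M)(\hat\lambda)$ and $(T^*-M)(\hat\lambda)$ are $O_P(\sigma_n)$. Since $T^*(\hat\lambda)\le m_n+O_P(\sigma_n)$, the second assertion follows. □

**4. Histogram.** Suppose first that $K$ is the kernel of any orthogonal projection, so that $K=K^*=H$. By 1°, for $|\alpha|=\nu$ the function $\alpha!\,\mu_\alpha$ is the result of applying $K-I$ to $u^\alpha$. Hence $\beta^*=0$, and $\int_Q\beta\,du=\int_Q\beta^*dv=0$. With $\tau^2=|a_T^\circ|^2=2(K^\circ,K^\circ)\int f^2$, we obtain

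$$\Gamma=\tau^2>0,\qquad \tau_V^2=\tau^2\Big(1+\frac4{V-1}\Big)+4\kappa^2E\beta^2(X,\Theta).\tag{4.1}$$

So Corollary 3.1 applies to every cell estimator of projection type satisfying 1°–3° with $p\le3$. The factor $1+4/(V-1)$ is the one found in [12].

For the histogram with $\lambda^p$ equal cubic cells we have $\nu=R=(K,K)=1$ and

$$\beta(x,u)=\sum_i\partial_if(x)\big(\tfrac12-\{u_i\}\big),\qquad B=\frac1{12}\int|\nabla f|^2,\qquad \bar K(u,v)=\prod_i(1-|u_i-v_i|)_+ .$$

Thus $(K^\circ,K^\circ)=1-(2/3)^p$. Condition 3° holds whenever $f$ is smooth and nonconstant on $Q$. Theorem 3.1 and (4.1) give the following result.

**Theorem 4.1.** *Let $p\le3$ and let $f\in C^{2+[p/2]}(Q)$ be nonconstant. Put*

$$\lambda_0=\Big(\frac n{6p}\int|\nabla f|^2\Big)^{1/(p+2)},\qquad L_n=\sqrt{\frac{4-p}{2p+4}\log n},$$

$$\tau^2=2\big(1-(2/3)^p\big)\int f^2,\qquad \tau_V^2=\tau^2\Big(1+\frac4{V-1}\Big)+\frac{2p\int f|\nabla f|^2}{\int|\nabla f|^2}.$$

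*Then for the histogram*

$$\frac n{\lambda_0^{p/2}}\big(T(\hat\lambda_V)-m_n\big)-\frac{\tau^2}{\tau_V}L_n\xrightarrow{d}N\Big(0,\ 2\int f^2-\frac{\tau^4}{\tau_V^2}\Big),$$

*and the conclusions of Corollary 3.1 hold.*

Let us turn to testing the hypothesis that the density is $f$. Let $n_l$ and $p_l$ be the count and the probability of the $l$-th cell, and let $\chi^2_\lambda=\sum_l(n_l-np_l)^2/(np_l)$.

**Corollary 4.1.** *Under the conditions of Theorem 4.1, suppose that $\min_Qf>0$. With $\gamma=\sqrt2\,(1-(2/3)^p)/\tau_V$,*

$$\frac{\chi^2_{\hat\lambda}-\hat\lambda^p}{\sqrt{2\hat\lambda^p}}-\gamma L_n\xrightarrow{d}N(0,1-\gamma^2).$$

*Proof.* Let $h(x,y)=1/p_l$ if $x$ and $y$ both lie in the $l$-th cell, and $h(x,y)=0$ if they lie in different cells. Put $d(x)=h(x,x)$. Then

$$\chi^2_\lambda=\lambda^p-1+nU(h)+\ell(d).$$

We have $h=(1+O(1/\lambda))A_\lambda$ for $A(x;u,v)=K(u,v)/f(x)$. Take $a=(A/\sqrt2,0,0)$. By Lemma 2.1,

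$$(\chi^2_\lambda-\lambda^p)/\sqrt{2\lambda^p}-Z_\lambda(a)\prec\lambda^{-1/2}+(\lambda^p/n)^{1/2},$$

so this difference is $o_P(1)$ uniformly on $J$. Finally, $|a|=1$ and $\langle a^\circ,a_C^\circ\rangle=-\sqrt2\,(K^\circ,K^\circ)$. Apply Theorem 3.1 a). □

Thus, for such $f$, Pearson's test with a cross-validated number of cells and the usual critical value rejects the true hypothesis with probability tending to one. Since $\gamma^2\le|a^\circ|^2<1$, a test of asymptotic level $\alpha$ is given by the critical region

$$\chi^2_{\hat\lambda}\ge\hat\lambda^p+\sqrt{2\hat\lambda^p}\,\Big(\gamma L_n+\varepsilon_\alpha\sqrt{1-\gamma^2}\Big),$$

where $\varepsilon_\alpha$ is the upper $\alpha$-quantile of $N(0,1)$. All the constants are determined by the hypothesis.

**Remark 1.** The proofs of Lemma 3.3 and Theorem 3.1 remain valid with $T$, $a_T$, $\tau$ in place of $T^*$, $a_C$, $\tau_V$. Under the conditions of Theorem 4.1 they give $\min_\lambda T(\lambda)=m_n-\tau\sigma_nL_n+O_P(\sigma_n)$. For $p=1$ we have $m_n\sim3\lambda_0/2n$, and so

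$$\frac{T(\hat\lambda_V)}{\min_\lambda T(\lambda)}-1=\Big(\frac23+o_P(1)\Big)\Big(\tau+\frac{\tau^2}{\tau_V}\Big)\sqrt{\frac{\log n}{2\lambda_0}}.$$

For these densities, the exact rate in the optimality property of [10] is therefore $n^{-1/6}\sqrt{\log n}$.

**Remark 2.** The ordering in Corollary 3.1 is produced by the slowly growing factor $L_n$. It is an asymptotic statement and does not contradict the finite-sample experiments of [12].

**5. Frequency polygon.** Let $p=1$, $\Delta(u)=(1-|u|)_+$, and

$$K(u,v)=\sum_k\Delta(u-k-\tfrac12)\,I_{[k,k+1)}(v).$$

This kernel is not a projection, so the sign of $\Gamma$ has to be computed.

**Theorem 5.1.** *Let $f\in C^3[0,1]$ have its support in $(0,1)$. Then Theorem 3.1 holds for the frequency polygon with $\nu=2$ and $\Gamma=\frac{13}{108}\int f^2$. In particular, the conclusions of Corollary 3.1 hold.*

*Proof.* The kernel reproduces linear functions, and $\mu_2(u)=\frac1{24}+\frac12t(1-t)$ with $t=\{u-\frac12\}$. The density $f$ cannot be piecewise linear. So 1°–3° hold.

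The function $\beta^*(x,v)$ does not depend on $v$. Therefore

$$\Gamma=2\big\{2(H^\circ,K^\circ)-(H^\circ,H^\circ)\big\}\int f^2 .$$

The kernel $H$ equals $\frac23$ when its arguments are in the same cell, $\frac16$ when they are in adjacent cells, and $0$ otherwise. As functions of $v-u$,

$$\bar H=\tfrac23\Delta+\tfrac16\Delta(\cdot-1)+\tfrac16\Delta(\cdot+1),\qquad \bar K=\Delta*I_{[-1/2,1/2]} .$$

The spline $\Delta*\bar K$ takes the values $\frac{115}{192}$ at $0$ and $\frac{19}{96}$ at $\pm1$. It follows that

$$(H,H)=\tfrac12,\qquad(\bar H,\bar H)=\tfrac{11}{27},\qquad(H,K)=\tfrac{13}{24},\qquad(\bar H,\bar K)=\tfrac{67}{144}.$$

Hence $(H^\circ,H^\circ)=\frac5{54}$ and $(H^\circ,K^\circ)=\frac{11}{144}$, which gives the stated value of $\Gamma$. □

**6. Projective estimator.** Let $p=1$, $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos\pi jx$, and $\delta_\lambda(x,y)=\sum_{j=0}^\lambda\varphi_j(x)\varphi_j(y)$. We assume that the coefficients $f_j=E\varphi_j(X)$ satisfy

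$$f_j=j^{-s}\big(\alpha_0+(-1)^j\alpha_1\big)+O(j^{-s-1}),\qquad s>1,\quad \alpha^2=\alpha_0^2+\alpha_1^2>0 .\tag{6.1}$$

The series for $f$ then converges uniformly, and we take $f$ continuous on $[0,1]$. Integration by parts shows that (6.1) holds for every $f\in C^3[0,1]$ such that $f'(0)$ and $f'(1)$ are not both zero. In that case $s=2$, $\alpha_0=-\sqrt2f'(0)/\pi^2$ and $\alpha_1=\sqrt2f'(1)/\pi^2$.

In this section we put

$$\lambda_0=(\alpha^2n)^{1/2s},\qquad\lambda_1=[\lambda_0],\qquad w=(\lambda_0/s)^{2/3},\qquad f_*=\frac{\alpha_0^2f(0)+\alpha_1^2f(1)}{\alpha^2},$$

$$\tau^2=2\int f^2,\qquad \tau_V^2=\tau^2\Big(1+\frac4{V-1}\Big)+4f_* .$$

Let $(W_T,W_C)$ be a two-sided planar Brownian motion whose components have, per unit time, variances $\tau^2$ and $\tau_V^2$ and covariance $-\tau^2$. Let $\zeta_V$ be the minimizer of $t^2+W_C(t)$, which is almost surely unique [18]. By scaling, $\zeta_V$ is distributed as $\tau_V^{2/3}\zeta$, where $\zeta$ minimizes $t^2+W(t)$ for a standard two-sided Brownian motion $W$. The law of $\zeta$ is Chernoff's distribution [19].

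Here the spaces are nested, and the local picture is the Brownian one that Maillard [14] found for other forms of cross-validation.

**Theorem 6.1.** *Let (6.1) hold and $V\in\{2,3,\dots,\infty\}$. Then*

$$\Big(\frac{\hat\lambda_V-\lambda_0}w,\ \frac n{\sqrt w}\big(T(\hat\lambda_V)-T(\lambda_1)\big)\Big)\xrightarrow{d}\big(\zeta_V,\ \zeta_V^2+W_T(\zeta_V)\big),\tag{6.2}$$

$$ET(\hat\lambda_V)=m_n+\big(E\zeta^2+o(1)\big)\big(\tau_V^{4/3}+4\tau^2\tau_V^{-2/3}\big)\frac{\sqrt w}n .\tag{6.3}$$

*Proof.* For an interval $I\subset\{1,\dots,n\}$ of integers put

$$h_I(x,y)=\sum_{j\in I}\varphi_j(x)\varphi_j(y),\qquad b_I=\sum_{j\in I}f_j\varphi_j,\qquad D(I)=\sum_{j\in I}(1+nf_j^2).$$

Here $b_\lambda^*=0$. By (2.2) and (2.3), the increments of $n(T-M)$ and $n(T^*-M)$ over $I$ are, up to terms $\prec|I|/\sqrt n$,

$$nU(h_I)\qquad\text{and}\qquad-nU(h_I)-2nU^\omega(h_I)-2n\ell(b_I).\tag{6.4}$$

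We have $\|h_I\|_\infty+v^2(h_I)\le6|I|$, $\ \|h_I\|_{\rm op}=1$ and $\|b_I\|^2_\infty\le2|I|\,\|b_I\|^2$. By Lemma 2.1, both increments are $\prec D(I)^{1/2}$.

We use Móricz's inequality [17]: if $q>2$, $D$ is additive, and the sum of a sequence over every interval $I$ has $q$-th absolute moment at most $D(I)^{q/2}$, then the largest absolute partial sum over $I$ has $q$-th moment at most $C_qD(I)^{q/2}$. Thus the maximal increments within $I$ are also $\prec D(I)^{1/2}$.

Next we compute covariances. Let $I,I'$ lie within $O(w)$ of $\lambda_0$, and put $c_k=E\cos\pi kX$ for $k\in\mathbb Z$. This sequence is absolutely summable, and

$$\sum c_k^2=\int f^2,\qquad\sum c_k=f(0),\qquad\sum(-1)^kc_k=f(1).$$

For $j,j'$ in these intervals,

$$\operatorname{cov}(\varphi_j(X),\varphi_{j'}(X))=c_{j-j'}+O(\lambda_0^{-s}),\qquad \sqrt n\,f_j=\frac{\alpha_0+(-1)^j\alpha_1}{|\alpha|}+o(1).$$

Since $w\lambda_0^{-s}\to0$, summation along the diagonals $j-j'=k$ gives

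$$n^2EU(h_I)U(h_{I'})=\frac{2(n-1)}n\sum_{j\in I,\,j'\in I'}\operatorname{cov}^2(\varphi_j(X),\varphi_{j'}(X))=\tau^2|I\cap I'|+o(w),$$

$$n^2E\,\ell(b_I)\ell(b_{I'})=f_*|I\cap I'|+o(w).$$

Now consider the mean. The differences $\operatorname{Var}\varphi_j(X)-1=c_{2j}-f_j^2$ are summable. So (6.1) gives

$$nM(\lambda)=\lambda+\frac{\lambda_0^{2s}\lambda^{1-2s}}{2s-1}\big(1+O(1/\lambda)\big)+O(1).\tag{6.5}$$

Moreover, $\sum_{j>\lambda}f_j^2\asymp\lambda^{1-2s}$ for all $\lambda\ge1$. The main part of (6.5) has its minimum at $\lambda_0$, with second derivative $2s/\lambda_0$. Hence $M(\lambda_1)=m_n+O(1/n)$, and for $\lambda=\lambda_1+wt$,

$$nw^{-1/2}\big(M(\lambda)-M(\lambda_1)\big)\to t^2$$

locally uniformly in $t$.

Theorem 2.1 a) with $N=w$, applied to (6.4), gives convergence of the finite-dimensional distributions. The bound on the fourth moments of the increments gives tightness by Kolmogorov's criterion. Thus, after linear interpolation and in the topology of locally uniform convergence,

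$$\frac n{\sqrt w}\big(T(\lambda_1+wt)-T(\lambda_1),\ T^*(\lambda_1+wt)-T^*(\lambda_1)\big)\xrightarrow{d}\big(t^2+W_T(t),\ t^2+W_C(t)\big).\tag{6.6}$$

To localize $\hat\lambda$, let $x(\lambda)=D(I)/w$, where $I$ is the interval between $\lambda$ and $\lambda_1$. Then $|\lambda-\lambda_1|/w\le x(\lambda)$. For $x=x(\lambda)\ge1$ and large $n$ we have

$$nw^{-1/2}\big(M(\lambda)-M(\lambda_1)\big)\asymp\min(x^2,\ x\sqrt w).\tag{6.7}$$

Indeed, fix a small $\epsilon>0$. For $\lambda\ge\epsilon\lambda_0$, relation (6.7) follows from (6.5) and $x\asymp|\lambda-\lambda_1|/w$. For $\lambda<\epsilon\lambda_0$, both $wx$ and $n(M(\lambda)-M(\lambda_1))$ are of order $n\lambda^{1-2s}\ge cw^{3/2}$, and (6.7) follows again.

By (6.7) and the maximal inequality, for every $q>2$,

$$P\big(2^l\le x(\hat\lambda)<2^{l+1}\big)\le C_q2^{-lq/2},\qquad l\ge0.$$

So $(\hat\lambda-\lambda_0)/w$ is tight. Together with (6.6) and the uniqueness of $\zeta_V$, this proves (6.2).

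On the event $x(\hat\lambda)<2^{l+1}$, the second coordinate in (6.2) is bounded in modulus by $C4^l$ plus a variable $\prec2^{l/2}$. The Cauchy–Schwarz inequality and the last display with $q=20$ show that its second moment is bounded. Its expectation therefore converges to $E(\zeta_V^2+W_T(\zeta_V))$.

We use the identity $E\min_t(t^2+W(t))=-3E\zeta^2$, due to Groeneboom (see [20]). It gives $EW(\zeta)=-4E\zeta^2$, and by scaling $EW_C(\zeta_V)=-4\tau_V^{4/3}E\zeta^2$. The process $W_T+\tau^2\tau_V^{-2}W_C$ is independent of $W_C$. Hence

$$E\big(\zeta_V^2+W_T(\zeta_V)\big)=\tau_V^{4/3}\big(1+4\tau^2\tau_V^{-2}\big)E\zeta^2,$$

which proves (6.3). □

Since $\sqrt w=o(\sqrt{\lambda_0})$, selection changes the deviation by less than its own fluctuation, which is of order $\sqrt{\lambda_0}/n$. Under (6.1), the normal limit law for $T(\lambda_1)$ given by [1, Theorem 4.1] therefore carries over to $T(\hat\lambda_V)$, unlike the corresponding law for the histogram.

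**Corollary 6.1.** *Let (6.1) hold. If $2f_*\ge\int f^2$, the constant in (6.3) is strictly decreasing in $V$, so leave-one-out is best. Otherwise it is minimized at one of the integers adjacent to*

$$V_*=1+\frac4{1-2f_*/\int f^2}.$$

*If $f(0)=f(1)=0$, the unique optimal number of folds is $V=5$.*

*Proof.* The function $y^{2/3}+4\tau^2y^{-1/3}$ strictly decreases for $y<2\tau^2$ and strictly increases for $y>2\tau^2$. The quantity $\tau_V^2$ decreases in $V$, and it equals $2\tau^2$ exactly when $4/(V-1)=1-2f_*/\int f^2$. □

For example, let $f(x)=6x(1-x)$. Among the bias-corrected criteria considered here, the asymptotically best number of folds is five for the cosine estimator and two for the histogram.
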